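# Step Sizes for Projecting onto Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent structure learning methods project a weighted graph onto the directed acyclic graphs (DAGs) by gradient descent on a log determinant penalty. The existing convergence guarantee for this projection needs a large penalty parameter $s$ and a small step size, and it has been unclear whether either is necessary. This paper answers both questions. We prove that the iterates converge for every input and every $s>0$ under an explicit step size rule. In the range of $s$ covered previously, a step size independent of the number of nodes $p$ suffices. For smaller $s$, we give upper and lower bounds on the largest constant step size that works for all bounded inputs. It is $\exp(-\Theta(p))$ at the usual default $s=1$, and $s^{-(2+o(1))p/s}$ when $1\ll s\ll p$. It is inverse polynomial in $p$ if and only if $s$ grows at least linearly with $p$.

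## 1 INTRODUCTION

Continuous characterizations of acyclicity (Zheng et al., 2018; Bello et al., 2022) allow directed acyclic graphs (DAGs) to be learned by first-order methods. They also give a practical way to map any weighted adjacency matrix to a nearby acyclic one. This projection is the output layer of the contextual DAGs of Thompson et al. (2024), and it defines the distributions over DAGs in Thompson et al. (2025). Both methods solve it many times during training, so its solver must be reliable on whatever input it receives.

The solver is gradient descent on a squared distance plus a log determinant penalty with parameter $s$. Theorem 1 of Thompson et al. (2024) concerns convergence of its objective values. For dense inputs on $p$ nodes, that theorem needs $s$ of order $p$ and a step size of order $p^{-2}$. Its authors report that $s=1$ and step size $1/p$ usually work, and they leave open whether the gap comes from their proof.

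The difficulty for small $s$ is that the input can lie outside the domain of the penalty. The squared distance then pulls the iterates toward the boundary of the domain, where the curvature is unbounded. We show that the penalty holds them at a controlled distance from the boundary, simultaneously on every subset of nodes. This gives convergence with no condition on $s$ or the input, and it determines the worst-case step size to leading order in the exponent.

An example shows why $s$ matters. Take $s=1$ and the complete DAG on $p$ nodes with unit weights, and add a very weak edge from the last node to the first. This edge closes $2^{p-2}$ cycles, so the curvature in its direction is about $2^{p-1}$, although the graph is almost acyclic. For larger $s$, a harder input is obtained by replacing each intermediate node with a clique of slightly more than $s$ nodes. Our upper bound shows that these chains of cliques are essentially the worst inputs.

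Our contributions are the following:

1. We prove convergence of the iterates, with a rate, for every input and every $s>0$. The step size rule needs no line search and remains valid under warm starts.
2. Under the hypotheses of Thompson et al. (2024), we remove all dependence of the step size on $p$.
3. We prove upper and lower bounds on the worst-case step size that agree to leading order in the exponent. In particular, the default of $s=1$ and step size $1/p$ fails on some input for every $p\ge7$.
4. We prove a sharp resolvent inequality for non-negative matrices, on which the upper bounds rest.

Our guarantees concern stationary points. Exact projection onto the DAGs contains the maximum acyclic subgraph problem, which is NP-hard (Karp, 1972), and we make no claim of global optimality.

## 2 LOG DET PROJECTION

### 2.1 Inner Problem

Let $\circ$ be the element-wise product and $\rho(\cdot)$ the spectral radius. The norms $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$ are induced matrix norms, and $\|\cdot\|_{\max}$ is the largest absolute entry. Inequalities between matrices are element-wise.

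On the open set $\mathbb W^s:=\{W\in\mathbb R^{p\times p}:\rho(W\circ W)<s\}$, the function
$$h_s(W):=-\log\det(sI-W\circ W)+p\log s$$
is non-negative and vanishes exactly on the DAGs (Bello et al., 2022). To project an input $\tilde W$, one minimizes
$$f(W):=\frac\mu2\|\tilde W-W\|_F^2+h_s(W)$$
for a decreasing sequence of coefficients $\mu>0$, starting each stage where the previous one ended. With $N(W):=(sI-W\circ W)^{-1}$, the gradient is
$$\nabla f(W)=\mu(W-\tilde W)+2N(W)^\top\circ W.$$
We study the iteration
$$W^{(0)}=0,\qquad W^{(k+1)}=W^{(k)}-\frac1{\bar c_k}\nabla f(W^{(k)}).\tag{1}$$

### 2.2 Existing Guarantee

Theorem 1 of Thompson et al. (2024) assumes
$$\|\tilde W\|_{\max}\le1\quad\text{and}\quad s\ge1+\max(\|\tilde W\|_1,\|\tilde W\|_\infty).\tag{2}$$
For a constant $\bar c\ge c=\max(\mu/2,\,2\sqrt p+4p\|\tilde W\|_F)$, it states that each step lowers $f$ by at least $\frac12(\bar c-c)\|W^{(k+1)}-W^{(k)}\|_F^2$, so that the objective values converge.

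The dependence of this constant on $\mu$ needs a correction. Take $p=2$, $s=5$, $\mu=100$, and let $\tilde W$ be the two-cycle with unit weights. Then $c=50$, and $\bar c=c$ gives $W^{(1)}=2\tilde W$ with $f(W^{(1)})=f(0)+h_s(2\tilde W)>f(0)$. Our constants therefore contain $\mu$ as a summand.

## 3 CONVERGENCE FOR ALL INPUTS

### 3.1 Resolvent Bound

The curvature of $h_s$ is governed by the entries of $N(W)$. As the example in Section 1 shows, the spectral radius alone does not control them. For a non-negative matrix $A=(a_{ij})$, we also use the sum of its column maxima,
$$\tau(A):=\sum_j\max_ia_{ij}.$$
Proposition 1, proved in Appendix A, bounds the resolvent by these two quantities.

**Proposition 1.** *Let $A\ge0$ be a square matrix with $\rho(A)\le r$, where $0<r<1$. Then*
$$\|(I-A)^{-1}\|_\infty\le(1-r)^{-\tau(A)/r}\le\Big(\frac e{1-r}\Big)^{\tau(A)}.$$
*The first inequality is an equality when $a_{ij}=r$ for $i\le j$ and $a_{ij}=0$ otherwise.*

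For $A=W\circ W/s$ with $\|W\|_{\max}\le1$, we have $\tau(A)\le p/s$. This is the origin of the exponent $p/s$ in our results.

### 3.2 Convergence Guarantee

Define
$$\tilde\tau:=\tau(\tilde W\circ\tilde W/s),\qquad\Lambda:=4p+6\mu\tilde\tau\|\tilde W\|_F^2.$$
Theorem 1 provides two step size rules, the first of which applies to every input. Appendix B contains the proof.

**Theorem 1.** *Let $\tilde W\in\mathbb R^{p\times p}$, $s>0$, and $\mu>0$. Fix one of the following rules:*

*(a) $c_k=\mu+2\mu^2\|\tilde W\|_F^2+16\Lambda\|N(W^{(k)})\|_{\max}$;*

*(b) if $\tilde W\in\mathbb W^s$, $c_k=\mu+2\nu+4\nu^2\|\tilde W\|_{\max}^2$, where $\nu=\|N(\tilde W)\|_2$.*

*Run (1) with $\bar c_k\ge c_k$. Then the iterates stay in a compact subset of $\mathbb W^s$ and satisfy*
$$f(W^{(k)})-f(W^{(k+1)})\ge\Big(\bar c_k-\frac{c_k}2\Big)\|W^{(k+1)}-W^{(k)}\|_F^2.\tag{3}$$
*Under rule (a), they also satisfy*
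$$\|N(W^{(k)})\|_{\max}\le(e\Lambda)^{\tilde\tau}/s.\tag{4}$$
*If in addition $\bar c:=\sup_k\bar c_k<\infty$, then under either rule $W^{(k)}$ converges to a stationary point of $f$, and for every $K\ge1$,*
$$\min_{k<K}\|\nabla f(W^{(k)})\|_F^2\le\frac{\bar c\,\mu\|\tilde W\|_F^2}K.\tag{5}$$
*The convergence is linear for Lebesgue-almost every $\tilde W$ with any prescribed set of zero entries.*

Rule (a) uses only the inverse already computed for the gradient. Substituting (4) into it gives a constant step size that is valid for the given input, however small $s$ is. The conclusions also hold at every later stage of the path. That is, the coefficient in $f$ may be lowered and the iteration restarted from any iterate or limit of the previous stage, with the constants still computed from the initial $\mu$.

Rule (b) covers the setting of the existing guarantee. Under (2),
$$\|\tilde W\circ\tilde W\|_2\le(\|\tilde W\|_1\|\tilde W\|_\infty)^{1/2}\le s-1,$$
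so $\nu\le1$. Hence **$\bar c=\mu+6$ suffices in every dimension**, whereas the earlier constant can be of order $p^2$.

## 4 WORST-CASE STEP SIZES

### 4.1 Upper and Lower Bounds

The bound (4) is large when $s$ is small, and we now ask how much of it is necessary. Fix $p$, $s$, and $\mu$. Call $\bar c>0$ *admissible* if, for every $\tilde W$ with zero diagonal and $\|\tilde W\|_{\max}\le1$, iteration (1) with $\bar c_k=\bar c$ has three properties: it stays in $\mathbb W^s$, it never increases $f$, and $\nabla f(W^{(k)})\to0$.

Let $c^\star$ be the infimum of the admissible values, so that $1/c^\star$ is the best worst-case constant step size. Theorem 2 bounds it from both sides and is proved in Appendix C.

**Theorem 2.** *Let $p\ge2$, $s>0$, and $\mu>0$.*

*(a) If $s\ge p$, then $c^\star\le\mu+6$. If $s<p-1$, then $c^\star\ge\mu^2(p-1-s)^2/8$.*

*(b) For every $s$, we have $c^\star\ge(1+1/s)^{p-2}/(4s^2)$.*

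*(c) There is a constant $C$ depending only on $\mu$ such that, for $1\le s\le p$ and $\ell:=1+\log s$,*
$$\frac1{s^4}\Big(\frac{s^2}{C\ell}\Big)^{p/s}\le c^\star\le\big(Cs^2\ell\big)^{p/s}.$$

Condition (2) holds for all inputs in this class exactly when $s\ge p$. Part (a) shows that, up to an additive constant, this is the threshold for a dimension-free step size. Part (b) gives $c^\star\ge2^{p-4}$ at $s=1$ for every $\mu$, so $\bar c=p$ is not admissible once $p\ge7$. This statement is about the worst case and is compatible with good behavior on typical inputs.

### 4.2 Complexity

The two sides of part (c) are close enough to determine the growth of $c^\star$.

**Corollary 1.** *Fix $\mu>0$ and let $s=s(p)\ge1$ as $p\to\infty$.*

*(a) If $s$ is bounded, then $c^\star=\exp(\Theta(p))$.*

*(b) If $s\to\infty$ and $p/s\to\infty$, then $\log c^\star=(2+o(1))\,(p/s)\log s$.*

*(c) The constant $c^\star$ is bounded by a polynomial in $p$ if and only if $s=\Omega(p)$.*

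Corollary 1 resolves the question of Thompson et al. (2024). Their small step size is unnecessary, and no condition on $s$ is needed for convergence. However, $s$ must be at least of order $p$ for any guarantee with an inverse polynomial constant step size.

A small step size is costly even on easy inputs. If $\tilde W$ is already acyclic, then $W^{(k)}=(1-(1-\mu/\bar c)^k)\tilde W$, so covering half the distance takes order $\bar c/\mu$ iterations. Rule (a) of Theorem 1 adapts to the input: it takes exponentially small steps only when $N(W^{(k)})$ has exponentially large entries.

## 5 RELATED WORK

The closest result is Theorem 1 of Thompson et al. (2024). We borrow their observation that the iterates remain in the box between $0$ and $\tilde W$. Our analysis differs in two respects. First, they control the inverse through diagonal dominance (Varah, 1975), which requires the whole box to lie in $\mathbb W^s$. Rule (b) is a refinement of that argument, while rule (a) rests on a different invariant set. Second, they give only a sufficient step size, whereas we also prove lower bounds.

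Other work addresses the boundary of $\mathbb W^s$. Bello et al. (2022) compute the Hessian of $h_s$ and observe that $-\nabla h_s$ points into the domain. Zilberstein et al. (2026) combine a barrier-aware step size with an explicit projection onto a compact subset of the domain, and obtain local convergence under a contraction assumption. Rey et al. (2026) prove local convergence for a non-negative formulation at the population level. For related objectives, Wei et al. (2020) and Ng et al. (2022) study optimality conditions and penalty methods, and Romain and d'Aspremont (2020) prove relative smoothness of a polynomial penalty. Deng et al. (2023) prove global convergence for two nodes, and Wu et al. (2026) quantify how slowly gradient flows break ties between the edges of a cycle. We know of no earlier bounds that identify the worst-case step size as a function of $p$ and $s$.

Several of our tools come from other areas. The inequality in Lemma 1(a) follows from the path product property of inverse M-matrices (Willoughby, 1977; Johnson and Smith, 1999). Lemma 4 adapts the idea of relating return probabilities to spectral gaps of small sets (Goel et al., 2006; Arora et al., 2010). The passage from descent to convergence of the iterates is the argument of Absil et al. (2005). Sharp resolvent bounds are known for contractions with a given spectrum (Szehr, 2014), whereas Proposition 1 assumes non-negativity and no bound on the operator norm.

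## 6 SUMMARY

Gradient descent for the log det projection converges for every input and every $s>0$ under an explicit step size rule. The best worst-case constant step size is dimension-free for $s\ge p$, inverse polynomial exactly when $s=\Omega(p)$, and exponentially small for bounded $s$. For $1\ll s\ll p$, its logarithm is determined to leading order. When $p/s>1$ is fixed, our bounds locate the polynomial degree of $c^\star$ only within an interval of length four, and its exact value remains open.

## A PROOF OF PROPOSITION 1

*Proof.* By continuity in $r$, we may assume $\rho(A)<r$. Put $\delta=1-r$ and $a_j=\max_ia_{ij}$. Let $v=(I-A)^{-1}\mathbf 1$, so that $v=\mathbf 1+Av\ge\mathbf 1$ and $M:=\max_iv_i=\|(I-A)^{-1}\|_\infty$. Define
$$F(t):=\sum_ja_j\big[\min(v_j,t)-\delta v_j\big]_+.$$
We claim that
$$F(t)\ge r\,(\min(t,M)-1)\quad\text{for all }t\ge1.\tag{6}$$

For $t\ge M$, we have $F(t)=r\sum_ja_jv_j\ge r(M-1)$, since $v=\mathbf 1+Av$.

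For $1\le t<M$, the vector $u=[v-t\mathbf 1]_+$ is non-negative and non-zero. The inequality $Au\ge ru$ would imply $\rho(A)\ge r$, so $(Au)_i<ru_i$ for some $i$. For this index $u_i>0$, and thus $u_i=v_i-t=(Av)_i+1-t$. Substituting $u_j=v_j-\min(v_j,t)$ gives
$$(Av)_i-\sum_ja_{ij}\min(v_j,t)<r(Av)_i-r(t-1).$$
Hence $r(t-1)<\sum_ja_{ij}(\min(v_j,t)-\delta v_j)\le F(t)$, which proves (6).

Integration by parts gives
$$\int_1^\infty\frac{\min(t,M)-1}{t^2}\,dt=\log M,\qquad\int_0^\infty\frac{[\min(v_j,t)-\delta v_j]_+}{t^2}\,dt=\int_{\delta v_j}^{v_j}\frac{dt}t=\log\frac1\delta.$$
Integrating (6) against $dt/t^2$ therefore yields $r\log M\le\tau(A)\log(1/\delta)$, which is the first inequality. The second follows from
$$\frac1r\log\frac1\delta=\log\frac1\delta+\frac\delta r\log\Big(1+\frac r\delta\Big)\le\log\frac1\delta+1.$$

For the triangular $p\times p$ example, $\tau(A)=pr$ and $(1-r)v_i=v_{i+1}$, where $v_{p+1}:=1$. Thus $M=(1-r)^{-p}$. ∎

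## B PROOF OF THEOREM 1

Flipping the sign of an entry in both $\tilde W$ and $W$ leaves $f$ unchanged and commutes with the update. We therefore assume $\tilde W\ge0$. For $W\in\mathbb W^s$, write
$$A=W\circ W/s,\qquad G=(I-A)^{-1}=sN(W),\qquad T=\operatorname{tr}G.$$
The weight of a walk is the product of the entries of $A$ along it. Then $G_{ij}$ is the total weight of the walks from $i$ to $j$, and
$$h_s=\sum_{m\ge1}\frac{\operatorname{tr}(A^m)}m,\qquad T=p+\sum_{m\ge1}\operatorname{tr}(A^m),\qquad\nabla T=\frac2s(G^2)^\top\circ W.$$
These are power series in $W$ with non-negative coefficients. If $0\le V\le W\in\mathbb W^s$, then $V\in\mathbb W^s$, and $G$, $T$, and $\nabla T$ are no larger at $V$ than at $W$. We call this property monotonicity.

### B.1 Preliminary Lemmas

Lemma 1 collects inequalities for walks, and Lemma 2 bounds second derivatives. Lemma 3 combines them to produce a set that gradient descent cannot leave.

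**Lemma 1.** *Let $A\ge0$ be any $p\times p$ matrix with $\rho(A)<1$, and put $G=(I-A)^{-1}$ and $T=\operatorname{tr}G$. Then:*

*(a) $G^2\le TG$ and $\rho(A)\le1-1/T$;*

*(b) $\operatorname{tr}(A^m)\le\tau(A)$ for all $m\ge1$, and $(T-p)^2\le2\tau(A)\sum_{m\ge1}m\operatorname{tr}(A^m)$.*

*Proof.* (a) Let $F$ be the total weight of the walks from $i$ that end at their first visit to $l$, with $F=1$ if $i=l$. Splitting walks at that visit gives $G_{il}=FG_{ll}$ and $FG_{lj}\le G_{ij}$. Hence $G_{il}G_{lj}\le G_{ll}G_{ij}$, and summing over $l$ gives $G^2\le TG$. Taking spectral radii gives $1/(1-\rho(A))=\rho(G)\le T$.

(b) Let $v=G\mathbf 1$ and define
$$P_{ij}:=a_{ij}v_j/v_i.\tag{7}$$
Since $Av\le v$, the rows of $P$, and of all its powers, sum to at most one. A closed walk with edges $e_1,\dots,e_m$ has the same weight $\omega$ under $A$ and $P$. The inequality of arithmetic and geometric means then gives
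$$\omega=\prod_{n=1}^m\Big(a_{e_n}\prod_{l\ne n}P_{e_l}\Big)^{1/m}\le\frac1m\sum_{n=1}^ma_{e_n}\prod_{l\ne n}P_{e_l}.$$
Summing over closed walks yields
$$\operatorname{tr}(A^m)\le\operatorname{tr}(AP^{m-1})=\sum_j\sum_ia_{ij}(P^{m-1})_{ji}\le\tau(A).$$
Finally,
$$(T-p)^2\le2\sum_{m\ge1}\operatorname{tr}(A^m)\sum_{n=1}^m\operatorname{tr}(A^n)\le2\tau(A)\sum_{m\ge1}m\operatorname{tr}(A^m).\qquad∎$$

**Lemma 2.** *For $W\in\mathbb W^s$ and $H\in\mathbb R^{p\times p}$,*
$$\nabla^2h_s[H,H]\le\frac4s\sum_{i,j}(G^2)_{ji}H_{ij}^2,\qquad\nabla^2T[H,H]\le\frac8s\sum_{i,j}(G^3)_{ji}H_{ij}^2.$$

*Proof.* By continuity, assume that $W$ has no zero entry, and put $u_e=H_e/w_e$. The weight $\omega=s^{-m}\prod_nw_{e_n}^2$ of a closed walk has second derivative along $H$ equal to
$$\omega\Big[4\Big(\sum_nu_{e_n}\Big)^2-2\sum_nu_{e_n}^2\Big]\le4m\omega\sum_nu_{e_n}^2.$$
The closed walks whose $n$th edge is $(i,j)$ have total weight $a_{ij}(A^{m-1})_{ji}$. Therefore
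$$\nabla^2\operatorname{tr}(A^m)[H,H]\le\frac{4m^2}s\sum_{i,j}(A^{m-1})_{ji}H_{ij}^2.$$
Now sum over $m$, using $\sum_mmA^{m-1}=G^2$ and $\sum_mm^2A^{m-1}\le2G^3$. ∎

For a non-empty set $S$ of nodes, let $W_S$ and $A_S$ be the principal submatrices. Put $G_S=(I-A_S)^{-1}$ and $T_S=\operatorname{tr}G_S$. The entries of $G_S$ are at most the corresponding entries of $G$. Define
$$\tilde\tau_S:=\tau(\tilde W_S\circ\tilde W_S/s),\qquad\Lambda_S:=4|S|+6\mu\tilde\tau_S\|\tilde W_S\|_F^2\le\Lambda,$$
$$\mathcal R:=\{W\in\mathbb W^s:0\le W\le\tilde W\text{ and }T_S(W)\le\Lambda_S\text{ for all }S\}.$$
This set contains $0$. Lemma 1(a) gives $\rho(A)\le1-1/\Lambda$ on $\mathcal R$, so its closure lies in $\mathbb W^s$, where each $T_S$ is continuous. Hence $\mathcal R$ is compact.

**Lemma 3.** *Let $W\in\mathcal R$, $\Gamma=2\|G(W)\|_{\max}$, and $0<\mu'\le\mu$. Suppose $\eta>0$ satisfies*
$$\eta^{-1}\ge\mu+2\mu^2\|\tilde W\|_F^2+8\Lambda\Gamma/s.\tag{8}$$
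*Then $W^+=W-\eta\nabla h_s(W)+\eta\mu'(\tilde W-W)$ lies in $\mathcal R$, and $\|G(W^+)\|_{\max}\le\Gamma$.*

*Proof.* We apply the shrinking part of the step first and the growing part gradually. Put
$$g=\nabla h_s(W),\qquad B=\mu'(\tilde W-W)\ge0,\qquad V_t=W-\eta g+tB\quad(0\le t\le\eta).$$
Since $0\le g\le(2\Gamma/s)W$, condition (8) gives $0\le V_0\le W$ and $0\le V_t\le\tilde W$.

Consider the values $t\in[0,\eta]$ for which $V_t\in\mathcal R$ and $\|G(V_t)\|_{\max}\le\Gamma$. By monotonicity and compactness, they form an interval $[0,t_*]$. We will show that $\|G(V_{t_*})\|_{\max}<\Gamma$ and $T_S(V_{t_*})<\Lambda_S$ for all $S$. Since $\mathbb W^s$ is open, continuity then forces $t_*=\eta$, which proves the lemma.

*Entries of $G$.* Along $V_t$ with $t\le t_*$, we have $dG/dt=(2/s)\,G\,(V_t\circ B)\,G$ and $GAG\le G^2\le\Lambda G$. The Cauchy–Schwarz inequality gives
$$\frac{dG_{ij}}{dt}\le\frac{2\|B\|_F}{\sqrt s}\Big(\sum_{l,n}G_{il}^2a_{ln}G_{nj}^2\Big)^{1/2}\le\frac{2\|B\|_F\Gamma}{\sqrt s}(GAG)_{ij}^{1/2}\le2\Gamma\mu\|\tilde W\|_F\sqrt{\Lambda\Gamma/s}.$$
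By (8) and the inequality of means, $\eta^{-1}\ge8\mu\|\tilde W\|_F\sqrt{\Lambda\Gamma/s}$. Hence $\|G(V_{t_*})\|_{\max}\le\Gamma/2+\Gamma/4<\Gamma$.

*Effect of shrinking on $T_S$.* Fix $S$. From here on, quantities without an argument are evaluated at $W$. Put
$$x=\|\nabla T_S\|_F/T_S,\qquad b=\mu\|\tilde W_S\|_F.$$
Lemma 1(a) gives $0\le\nabla T_S\le T_S\,g$, and so
$$\langle\nabla T_S,g\rangle\ge T_Sx^2.\tag{9}$$
For $U$ on the segment from $W$ to $V_0$, Lemma 2, monotonicity, and $G_S^3\le\Lambda G_S^2$ give
$$\nabla^2T_S(U)[g,g]\le\frac{8\Lambda}s\sum_{i,j\in S}(G_S^2)_{ji}\,\frac{2\Gamma}sw_{ij}\,g_{ij}=\frac{8\Lambda\Gamma}s\langle\nabla T_S,g\rangle\le\frac1\eta\langle\nabla T_S,g\rangle.$$
Taylor's theorem and (9) now yield $T_S(V_0)\le T_S(1-\eta x^2/2)$.

*Effect of growing on $T_S$.* Monotonicity gives $\langle\nabla T_S(V_0),B\rangle\le T_Sxb$. For $t\le t_*$, Lemmas 1(a) and 2 give
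$$\nabla^2T_S(V_t)[B,B]\le8\Lambda_S^2\Gamma b^2/s\le\Lambda_Sb^2/\eta.$$
Combining the two effects,
$$T_S(V_{t_*})\le T_S\Big(1-\frac\eta2x^2+\eta xb\Big)+\frac\eta2\Lambda_Sb^2.\tag{10}$$

*Case $T_S\le\Lambda_S/2$.* We have $xb-x^2/2\le b^2/2$, and (8) gives $\eta b^2\le1/2$. The right side of (10) is therefore at most $5\Lambda_S/8+\Lambda_S/4<\Lambda_S$.

*Case $T_S>\Lambda_S/2$.* Here $T_S>|S|$, so $\tilde W_S\ne0$. Since $\operatorname{tr}(A_S^m)$ is homogeneous of degree $2m$ in $W$, Lemma 1(b) gives
$$x\|\tilde W_S\|_F\ge\frac{\langle\nabla T_S,W\rangle}{T_S}=\frac{2\sum_mm\operatorname{tr}(A_S^m)}{T_S}\ge\frac{(T_S-|S|)^2}{\tilde\tau_ST_S}\ge\frac{T_S-2|S|}{\tilde\tau_S}>3\mu\|\tilde W_S\|_F^2.$$
Thus $x>3b$. Using $\Lambda_S<2T_S$, the right side of (10) is at most
$$T_S\big(1+\eta(-x^2/2+xb+b^2)\big)\le T_S(1-\eta x^2/18)<\Lambda_S.\qquad∎$$

### B.2 Proof of Main Result

*Proof.* Put $\Delta_k=W^{(k+1)}-W^{(k)}$. We first show that $\nabla^2f[H,H]\le c_k\|H\|_F^2$ on the segment from $W^{(k)}$ to $W^{(k+1)}$.

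**Rule (a).** Apply Lemma 3 inductively, with every $\eta\in(0,1/\bar c_k]$. The whole segment lies in $\mathcal R$ and satisfies $\|N\|_{\max}\le2\|N(W^{(k)})\|_{\max}$. Lemmas 1(a) and 2 then bound the curvature by $\mu+8\Lambda\|N(W^{(k)})\|_{\max}\le c_k$. Proposition 1 with $r=1-1/\Lambda$ gives (4).

**Rule (b).** The compact box $0\le W\le\tilde W$ lies in $\mathbb W^s$. On it, $0\le N(W)\le N(\tilde W)$, so $\|N(W)\|_{\max}\le\|N(W)\|_2\le\nu$. With $\eta=1/\bar c_k$, the update of an entry is
$$w_{ij}^+=(1-2\eta N_{ji})w_{ij}+\eta\mu(\tilde w_{ij}-w_{ij}).$$
This lies in $[0,\tilde w_{ij}]$ because $2\eta\nu\le1$ and $\eta\mu\le1$, so the iterates remain in the box. Differentiating twice gives, on the box,
$$\nabla^2h_s[H,H]=2\sum_{i,j}N_{ji}H_{ij}^2+4\operatorname{tr}\big([N\,(W\circ H)]^2\big)\le(2\nu+4\nu^2\|\tilde W\|_{\max}^2)\|H\|_F^2.$$

**Descent.** Under either rule, Taylor's theorem and $\nabla f(W^{(k)})=-\bar c_k\Delta_k$ give (3). In particular,
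$$f(W^{(k)})-f(W^{(k+1)})\ge\frac{\bar c_k}2\|\Delta_k\|_F^2=\frac12\|\nabla f(W^{(k)})\|_F\|\Delta_k\|_F\ge\frac{\|\nabla f(W^{(k)})\|_F^2}{2\bar c}.\tag{11}$$
Since $f\ge0$ and $f(0)=\mu\|\tilde W\|_F^2/2$, summing gives (5) and $\nabla f(W^{(k)})\to0$.

**Convergence.** Let $W^\infty$ be a cluster point, which is necessarily stationary. Then $e_k:=f(W^{(k)})-f(W^\infty)$ decreases to zero. If some $e_k=0$, the iterates are eventually constant by (11), so assume otherwise.

Since $f$ is real analytic, the inequality of Łojasiewicz (1963) provides $\alpha\in(0,1)$, $L>0$, and a ball around $W^\infty$ on which $|f-f(W^\infty)|^\alpha\le L\|\nabla f\|_F$. For $W^{(k)}$ in this ball, concavity and (11) give
$$e_k^{1-\alpha}-e_{k+1}^{1-\alpha}\ge(1-\alpha)e_k^{-\alpha}(e_k-e_{k+1})\ge\frac{1-\alpha}{2L}\|\Delta_k\|_F.$$
Start from an index at which $\|W^{(k)}-W^\infty\|_F+2Le_k^{1-\alpha}/(1-\alpha)$ is less than the radius of the ball. Telescoping shows that the later iterates stay in the ball and that $\sum_k\|\Delta_k\|_F<\infty$. Hence $W^{(k)}\to W^\infty$.

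**Linear rate.** Let $\mathcal Z$ be the space of matrices with the prescribed zeros. If $\tilde W\in\mathcal Z$, the iterates stay in $\mathcal Z$. The smooth map $\Phi(W)=W+\nabla h_s(W)/\mu$ sends $\mathcal Z\cap\mathbb W^s$ into $\mathcal Z$, and $\nabla f=\mu(\Phi-\tilde W)$.

By Sard's theorem, almost every $\tilde W\in\mathcal Z$ is a regular value of $\Phi$. For such an input, the Hessian of $f|_{\mathcal Z}$ at $W^\infty$ is non-singular, so
$$e_k=O(\|W^{(k)}-W^\infty\|_F^2)=O(\|\nabla f(W^{(k)})\|_F^2).$$
By (11), $e_k$ decays geometrically. So does $\|\Delta_k\|_F\le(2e_k/\mu)^{1/2}$, and hence so does $\|W^{(k)}-W^\infty\|_F$.

**Later stages.** Both $\mathcal R$ and the box are closed, and the arguments above show that they are invariant for every coefficient $\mu'\le\mu$. Lowering the coefficient cannot increase the objective, so each stage starts with objective value at most $\mu\|\tilde W\|_F^2/2$. The proof therefore applies to every stage. ∎

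## C PROOF OF THEOREM 2

### C.1 Preliminary Lemmas

Proposition 1 alone would give an upper bound of the form $p^{O(p/s)}$. Lemmas 4 and 5 reduce the base to about $s^2$ by using the constraints in $\mathcal R$ on small sets. Lemma 6 constructs the hard inputs.

**Lemma 4.** *Let $A\ge0$ be $p\times p$ with $\rho(A)<1$. Let $D\ge1$ and $0<\delta<1$, and suppose $\rho(A_S)\le1-\delta$ whenever $|S|\le D$. Then, for $0<z<1$ and every integer $M\ge1$,*
$$\sum_{m\ge M}z^m\operatorname{tr}(A^m)\le\frac{pe^{-\delta M}}\delta+\frac p{(1-z)D}.$$

*Proof.* Replace $A$ by the matrix $P$ in (7). This changes neither the weights of closed walks nor the spectral radii of principal submatrices. Let $R=(I-zP)^{-1}$ and $r_j=\sum_iR_{ij}$. The rows of $R$ sum to at most $1/(1-z)$, so $\sum_jr_j\le p/(1-z)$. The set $S_j=\{i:R_{ij}>r_j/D\}$ has at most $D$ elements.

The closed walks of length $m$ at $j$ that stay in $S_j$ have total weight at most $(1-\delta)^m$, since a diagonal entry of a non-negative matrix is at most its spectral radius. Summing over $m\ge M$ and $j$ gives the first term.

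Split every other closed walk at $j$ at its first node $i\notin S_j$, which may be the starting node. The initial pieces describe disjoint events for the sub-Markov chain $P$, so their total weight is at most one. Under $zP$, the continuations from $i$ to $j$ have total weight $R_{ij}\le r_j/D$. Summing over $j$ gives the second term. ∎

For $1\le s\le p$, we write $q=p/s$, $\ell=1+\log s$, and $\kappa=4+6\mu$.

**Lemma 5.** *Let $1\le s\le p$ and $\|\tilde W\|_{\max}\le1$. Every $W\in\mathcal R$ satisfies $\|G\|_\infty\le(e^{17}\kappa s^2\ell)^q$.*

*Proof.* For $x\ge1$ and $|S|\le sx$, we have $\tilde\tau_S\le x$, and hence
$$\Lambda_S\le4sx+6\mu s^2x^3\le\kappa s^2x^3.\tag{12}$$
By Lemma 1(a), Lemma 4 applies with $D=sx$ and $\delta=1/(\kappa s^2x^3)$. Take $M=\lfloor\delta^{-1}\log s\rfloor+1$. For $1\le m<M$, use $\operatorname{tr}(A^m)\le\tau(A)\le q$ from Lemma 1(b). With $G_z=(I-zA)^{-1}$ and $u=1-z$, this gives
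$$\operatorname{tr}G_z\le p+\frac{q\log s}\delta+\frac q\delta+\frac q{ux}=q\Big(s+\frac{x^3}{u_0}+\frac1{ux}\Big),\qquad u_0:=\frac1{\kappa s^2\ell}\le\frac14.$$
For $0<u\le u_0$, choose $x=(u_0/u)^{1/4}$. Since $s\le1/u_0$, we obtain
$$\operatorname{tr}G_z\le3q\,u_0^{-1/4}u^{-3/4}.$$

Let $v(z)=G_z\mathbf 1$. Lemma 1(a), applied to $zA$, gives $zv'(z)=(G_z^2-G_z)\mathbf 1\le(\operatorname{tr}G_z)\,v(z)$. Therefore
$$\log\frac{v_i(1)}{v_i(1-u_0)}\le\frac43\int_0^{u_0}3q\,u_0^{-1/4}u^{-3/4}\,du=16q.$$
Proposition 1, applied to $(1-u_0)A$ with $r=1-u_0$, gives $v_i(1-u_0)\le(e/u_0)^q$. Multiplying the two bounds completes the proof. ∎

Let $J$ denote the all-ones matrix. The penalty of a $d\times d$ clique $w(J-I)$ is
$$\phi_d(w):=-\log\big(1-(d-1)w^2/s\big)-(d-1)\log(1+w^2/s),\qquad(d-1)w^2<s.$$
It is convex, because it is a power series in $w^2$ with non-negative coefficients.

**Lemma 6.** *Let $d\ge1$ and $n\ge0$ be integers with $nd\le p-2$, and let*
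$$X=1+\max\Big\{\frac ds,\ \frac{\mu d^2}2\Big(\sqrt{\frac{d-1}s}-1\Big)\Big\}.$$
*Then $c^\star\ge X^n/(4s^2)$.*

*Proof.* **The inputs.** Take disjoint groups of nodes $\mathcal B_0=\{1\},\mathcal B_1,\dots,\mathcal B_n,\mathcal B_{n+1}=\{p\}$, where each middle group has $d$ nodes. Let $\theta\in[1/2,1]$ and $\varepsilon\in[0,1]$. For distinct nodes $i\in\mathcal B_a$ and $j\in\mathcal B_b$ with $a\le b$, set $\tilde w_{ij}=\sqrt\theta$ if $i=1$, and $\tilde w_{ij}=1$ otherwise. Set $\tilde w_{p1}=\varepsilon$. All other entries are zero.

Let $\mathcal V$ be the space of matrices that vanish outside these positions and are invariant under permutations of the nodes within each group. By symmetry and the formula for $\nabla f$, the iterates stay in $\mathcal V$. A matrix in $\mathcal V$ has the form $w_a(J-I)$ on each middle group $\mathcal B_a$. Counting only the closed walks that stay inside a group gives
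$$f(W)\ge\frac\mu2\|W-\tilde W\|_F^2+\sum_{a=1}^n\phi_d(w_a)\quad\text{on }\mathcal V\cap\mathbb W^s,\tag{13}$$
with equality when $w_{p1}=0$.

The right side of (13) is $\mu$-strongly convex. Its minimizer agrees with $\tilde W$ except inside the groups, where it has a common weight $w_\star$. (For $d=1$, set $w_a=w_\star=0$.) Write this minimizer as $W_\theta^\star+\varepsilon E_{p1}$, where $E_{p1}$ is the coordinate matrix. The minimum value $f^\star$ does not depend on $\theta$ or $\varepsilon$, and
$$f(W)\ge f^\star+\frac\mu2\|W-W_\theta^\star-\varepsilon E_{p1}\|_F^2\quad\text{on }\mathcal V\cap\mathbb W^s.\tag{14}$$

Put $\gamma=(1-(d-1)w_\star^2/s)^{-1}\ge1$. At $W_\theta^\star$, the walks inside one middle group have total weight $d\gamma$. A walk from $1$ to $p$ passes through a subset of these groups in order, so
$$N_{1p}(W_\theta^\star)=\theta Q,\qquad Q:=(1+d\gamma/s)^n/s^2.$$
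If $d\ge2$ and $n\ge1$, then $0<w_\star<\sqrt{s/(d-1)}$, and stationarity gives
$$\mu d(d-1)(1-w_\star)=\phi_d'(w_\star)\le2(d-1)w_\star\gamma/s.$$
Hence $d\gamma/s\ge\frac12\mu d^2(1/w_\star-1)$. Together with $\gamma\ge1$, this shows that $Q\ge X^n/s^2$ in all cases.

Suppose now that some $\bar c<Q/4$ is admissible, and put $\eta=1/\bar c$. We derive a contradiction.

**The unperturbed iterates.** For $\varepsilon=0$, the entry $w_{p1}$ stays zero, so (13) is an equality along the iterates. Strong convexity and $\nabla f(W^{(k)})\to0$ give $W^{(k)}\to W_\theta^\star$.

No edge enters node $1$. Consequently $\nabla h_s$ vanishes on the first row, and its other rows do not depend on that row. The iterates for $\theta$ are therefore those for $\theta=1$ with the first row multiplied by $\sqrt\theta$. The convergence is thus uniform in $\theta$, and $N_{1p}(W^{(k)})=\theta Q_k$, where $Q_k$ does not depend on $\theta$ and $Q_k\to Q$.

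**The weak edge.** For $\varepsilon>0$, the entry $y_k=w_{p1}^{(k)}$ obeys
$$y_{k+1}=\big(1-\eta\mu-2\eta N_{1p}(W^{(k)})\big)y_k+\eta\mu\varepsilon.\tag{15}$$
For fixed $k$ and $\theta$, the iterates are continuous in $\varepsilon$. Hence $y_k/\varepsilon\to\xi_k(\theta)$ as $\varepsilon\to0$, where
$$\xi_0=0,\qquad\xi_{k+1}(\theta)=(1-\eta\mu-2\eta Q_k\theta)\,\xi_k(\theta)+\eta\mu.$$

Each $\xi_k$ is a polynomial in $\theta$, and no two consecutive ones are both identically zero. Since $\eta Q>4$, there is $\beta>8$ with $2\eta Q_k\ge\beta$ for all large $k$. From some index on, each step therefore raises the degree by one and multiplies the absolute leading coefficient by at least $\beta$. By Chebyshev's theorem, a monic polynomial of degree $m$ has maximum modulus at least $8^{-m}$ on an interval of length $1/2$. It follows that
$$\max_{\theta\in[1/2,1]}|\xi_k(\theta)|\to\infty.\tag{16}$$

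**The contradiction.** We have $2\eta N_{1p}(W_\theta^\star)>4$ for all $\theta\in[1/2,1]$. By compactness, there is $\zeta\in(0,1)$ such that every matrix within distance $2\zeta$ of some $W_\theta^\star$ lies in $\mathbb W^s$ and has $2\eta N_{1p}\ge3$.

By (16) and uniform convergence, we can choose $k$ and $\theta$ such that $|\xi_k(\theta)|>2\eta\mu$ and, at $\varepsilon=0$, $f(W^{(k)})<f^\star+\mu\zeta^2/2$. For a sufficiently small $\varepsilon\in(0,\zeta)$, we then have
$$|y_k|>2\eta\mu\varepsilon\qquad\text{and}\qquad f(W^{(k)})<f^\star+\mu\zeta^2/2.$$
Since $f$ never increases, (14) keeps all later iterates within $2\zeta$ of $W_\theta^\star$. By (15) and induction,
$$|y_{l+1}|\ge2|y_l|-\eta\mu\varepsilon\ge\tfrac32|y_l|\quad\text{for all }l\ge k.$$
This contradicts the boundedness of those iterates. ∎

### C.2 Proof of Main Result

*Proof.* **Part (a).** If $s\ge p$, every input in the class satisfies (2), so Theorem 1(b) gives $c^\star\le\mu+6$.

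Let $s<p-1$, and suppose that $\bar c=1/\eta\le\mu^2(p-1-s)^2/8$ is admissible. For $\tilde W=\theta(J-I)$ with $0<\theta\le1$, the iterates are $w_k(J-I)$, where
$$w_{k+1}=w_k-\eta\big(\mu(w_k-\theta)+\psi(w_k)\big),\qquad\psi(w)=\frac{\phi_p'(w)}{p(p-1)}=\frac{2w^3}{(s-(p-1)w^2)(s+w^2)}.$$
The function $\psi$ is strictly increasing on its domain, and $\psi'(0)=0$. For $w>0$,
$$\frac{\psi'(w)}{\psi(w)}\ge\frac{2(p-1)w}{s-(p-1)w^2}\ge\phi_p'(w)=p(p-1)\psi(w).$$

The recursion has a unique fixed point $\hat w(\theta)$, which is positive and continuous in $\theta$. At $\theta=1$,
$$\psi(\hat w)=\mu(1-\hat w)>\mu\Big(1-\sqrt{\frac s{p-1}}\Big)\ge\frac{\mu(p-1-s)}{2(p-1)}.$$
Hence $\eta\psi'(\hat w)>2$, and the fixed point is repelling for all $\theta$ near $1$. Admissibility gives $w_k\to\hat w(\theta)$, so for each such $\theta$ the sequence must reach the fixed point in finitely many steps.

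There are uncountably many such $\theta$. For some $k$, the difference $D_k(\theta)=w_{k+1}-w_k$ therefore has infinitely many zeros. It is a rational function of $\theta$, so it vanishes identically.

On the other hand, $D_0=\eta\mu\theta$. Whenever $D_l\ne0$, we have $D_{l+1}=(1-\eta\mu-\eta\pi_l)D_l$, where $\pi_l=(\psi(w_{l+1})-\psi(w_l))/D_l$. The number $\pi_l$ is positive and tends to zero as $\theta\to0$. For small $\theta>0$, the first $k$ factors are thus non-zero, whether or not $\eta\mu=1$. This gives $D_k(\theta)\ne0$, a contradiction.

**Part (b).** Apply Lemma 6 with $d=1$ and $n=p-2$.

**Part (c), upper bound.** As in Appendix B, we may assume $\tilde W\ge0$. Let $Y=(e^{17}\kappa s^2\ell)^q\ge s^2$. On $\mathcal R$, Lemma 5 and the identity $G=I+GA$ give
$$\|G\|_{\max}\le1+Y/s\le2Y/s,$$
so $\|N\|_{\max}\le2Y/s^2$. Also, $\Lambda\le\kappa s^2q^3$ by (12), and $\|\tilde W\|_F^2\le s^2q^2$. The constant in rule (a) of Theorem 1 is therefore at most
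$$(\mu+2\mu^2+32\kappa)\,q^3Y$$
throughout $\mathcal R$. The iterates remain in $\mathcal R$ under that rule, so this value is admissible. Since $q\ge1$ and $q^3\le e^{3q}$, it is at most $(Cs^2\ell)^q$ for a constant $C$ depending only on $\mu$.

**Part (c), lower bound.** Apply Lemma 6 with
$$d=\lceil s(1+1/\ell)\rceil+1,\qquad n=\lfloor(p-2)/d\rfloor.$$
Since $\sqrt{1+1/\ell}\ge1+1/(3\ell)$, we have $X\ge X_0:=1+\mu s^2/(6\ell)$. Since $\ell\le s$, we have $\ell\le d\le s(1+3/\ell)$, and hence
$$n\ge\frac pd-\frac1d-1\ge q-1-\frac{4q}\ell.$$
Moreover, $1\le X_0\le(1+\mu)s^2$, so $\log X_0\le C'\ell$ with $C'=2+\log(1+\mu)$. It follows that
$$c^\star\ge\frac{X_0^n}{4s^2}\ge\frac1{4(1+\mu)s^4}\Big(\frac{\mu s^2}{6e^{4C'}\ell}\Big)^q.$$
Because $q\ge1$, the factor $4(1+\mu)$ can be absorbed into $C$. ∎

### C.3 Proof of Corollary 1

*Proof.* Part (a) follows from Theorem 2(b) and the upper bound in Theorem 2(c).

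Taking logarithms in Theorem 2(c) gives
$$\log c^\star=2q\log s+O\big(q(1+\log\ell)+\log s\big),$$
which proves part (b).

For part (c), if $p/s$ is bounded, the upper bounds in Theorem 2(a) and (c) are polynomial in $p$. Otherwise, there is a subsequence along which $q\to\infty$ and $s$ either stays bounded or tends to infinity. In the first case, $c^\star$ is exponential in $p$ by part (a). In the second, part (b) and $\log p=\log q+\log s$ give $\log c^\star/\log p\to\infty$. ∎
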